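# Swap Regret for Budgeted Games: Non-manipulable Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Without budgets, swap regret measures how far an optimizer can push its payoff above the Stackelberg value, and a bandit learner can keep it at $\tilde O(\sqrt T)$. No analog was known for a learner with budgets. Non-manipulable learning in general budgeted games was known only for one budget and exact, full-information feedback.

We define *budgeted swap regret*, in which a single swap function rewrites the learner's mixed action and its shadow prices together, and we prove that it equals the worst-case manipulability of a transcript. We then give a non-manipulable algorithm for bandits with knapsacks, with any number $m$ of budgets and noisy bandit feedback. It holds an optimizer with $n_O$ actions to a robust Budgeted Stackelberg value plus $\tilde O(\sqrt{n_OT})$. In almost every game, the robust value can be taken to be the exact one.

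The factor $\sqrt{n_O}$ is absent without budgets, and we show that one budget makes it necessary. When $n_O$ is unrestricted, the optimal error in zero-sum games is $\tilde\Theta(T^{2/3})$ for one budget and $\tilde\Theta(T^{3/4})$ for two or more. In general games we achieve $\tilde O(T^{1-1/(2m+2)})$ in polynomial time, and we prove that the exponent must tend to $1$ as $m$ grows.

## 1 Introduction

An agent that delegates its decisions to a learning algorithm exposes that algorithm to an *optimizer*, an opponent who plans against it. For ordinary repeated games the remedy is well understood. Low swap regret caps the optimizer at its Stackelberg value [DSS19], and it is necessary for doing so [MMSS22]. It is attainable at rate $\sqrt T$ from bandit feedback, however many actions the optimizer has [BM07].

Many learners, such as bidders in advertising markets, also have budgets. Fikioris, Sivan and Tardos [FST26a, FST26b] introduced the corresponding benchmark, the *Budgeted Stackelberg Equilibrium* value $\mathrm{BSE}$. They ask the learner for two properties:

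1. *Non-manipulability:* the optimizer's expected total payoff is at most $\mathrm{BSE}\cdot T+o(T)$.
2. *Low interval stochastic regret:* the learner nearly best responds on intervals where the optimizer is stationary.

They achieve both for a learner that has one budget and sees the exact utility and cost of every action. The standard model of budgeted learning, *bandits with knapsacks* [BKS18], has several budgets and reveals only a noisy outcome of the chosen action. A characterization is also missing. Ordinary regret is unattainable under budgets [MTY09, ISSS22], and both [FST26b] and [FKKMT26] note the absence of a budgeted analog of swap regret. We ask:

> *What replaces swap regret when the learner has budgets, and how fast can a bandit learner make it small?*

**Our results.** The learner has $n$ actions and $m\ge1$ budgets, each at least $\rho T$. Noise makes tiny differences in utility invisible, so we use a robust benchmark $\mathrm{BSE}_H$. It allows inexact responses and charges the optimizer $H$ times their suboptimality. In every game $\mathrm{BSE}_H\to\mathrm{BSE}$ as $H\to\infty$. The two are equal for some finite $H$ in almost every game, and for $H=1$ in zero-sum games.

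**Theorem 1.1** (Informal version of Theorems 3.1, 4.4 and 5.2).

1. *Characterization.* The budgeted swap regret of a transcript equals the largest amount by which any optimizer's payoff on it exceeds $\mathrm{BSE}_1\cdot T$. Without budgets it is ordinary swap regret.
2. *Algorithm.* For every $m$, a budget-feasible learner with noisy bandit feedback has low interval stochastic regret and holds every adaptive optimizer to
$$\mathrm{BSE}_H\cdot T+\tilde O\big(Hn\sqrt{m\,n_OT}/\rho\big).$$
3. *Optimality.* An excess of $\tilde\Omega(\sqrt{n_OT})$ is unavoidable for $n_O\le T^{1/3}$ with one budget, and for $n_O\le T^{1/2}$ with two or more.

The optimizer may have very many actions, for example when it represents all other participants in a market. We therefore also study bounds independent of $n_O$.

**Theorem 1.2** (Informal version of Theorems 4.4, 5.1, 5.2 and 6.1). The best exponent of $T$ in a bound that is independent of $n_O$ and polynomial in $n,m,1/\rho,H$ is as in Table 1. All upper bounds in the table are attained in polynomial time.

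| Budgets | Zero-sum games (exact) | General games, lower bound | General games, upper bound |
|---|---|---|---|
| $0$ (classical) | $1/2$ | $1/2$ | $1/2$ |
| $1$ | $2/3$ | $2/3$ | $3/4$ |
| $m\ge2$ | $3/4$ | $\max\{3/4,\ 1-O(m^{-1/4}\log m)\}$ | $1-\frac1{2m+2}$ |

*Table 1: The exponent of the optimizer's excess payoff.*

### 1.1 Comparison With the Full-Information Setting

With one budget and exact full information, [FST26b] obtains error $O(\sqrt T)$, with polynomial dependence on $n_O$, in polynomial time and without the parameter $H$. We do not subsume that theorem. Our $\sqrt{n_OT}$ algorithm takes time exponential in the size of the game.

Some dependence on $H$ is forced by noise. A learner cannot rank two actions whose means differ by $o(T^{-1/2})$, and the optimizer may be paid $1$ whenever the worse one is played.

Our lower bound for many budgets holds in the feedback model of [FST26b] as well. The exact exponents for general games in Table 1 remain open.

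### 1.2 Why Bandits with Knapsacks Are Hard: Three Challenges

**1. Separate primal and dual guarantees do not prevent manipulation.** Take one action with utility $1$ and cost $1$, a null action with utility $0$, and budget $T/2$. At shadow price $1$ the two actions tie. A learner that alternates between them at this price has no primal swap regret and no dual swap regret. Yet an optimizer paid for guessing the learner's action earns $1$ per round, while $\mathrm{BSE}=1/2$.

**2. Calibration needs too much feedback.** The forecasts of [FST26b] are unbiased for every action, including those never played. A bandit learner would have to explore bad actions heavily to maintain this.

**3. Responses form a continuum.** A best response mixes up to $m+1$ actions and comes with $m$ prices. The swap functions we need on this space are discontinuous and may have no fixed point.

### 1.3 Our Techniques

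**Swap actions and prices together.** We treat a mixed action and a price vector as one *plan*. A swap function reads the whole plan and may change both parts. In Challenge 1, it raises the price when the learner spends and lowers it otherwise. A minimax argument shows that each game has a single swap function whose regret bounds the optimizer's gain.

**Balance by solving matrix games.** For any swap function we find a distribution over plans under which its expected regret nearly vanishes for every outcome. The same balance condition controls the variance of importance-weighted estimates. Exponential weights over swap functions therefore works with bandit feedback.

**Make the shadow price a martingale.** In our zero-sum lower bound, each optimizer action has its own shadow price and a hidden better arm. Mixing these actions would let the learner profit by shifting its spending between them, which keeps $\mathrm{BSE}$ low. The optimizer instead visits them along a random walk. Shifting spending then earns nothing in expectation, and each hidden arm must be learned separately.

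### 1.4 Related Work

**Strategizing against learners.** The subject began with [BMSW18, DSS19]. Characterizations of non-manipulability without budgets appear in [MMSS22, RZ24, ACMMSS25]. We borrow from their polytope swap regret the idea of explaining a transcript in hindsight. Equality of $\mathrm{BSE}_H$ and $\mathrm{BSE}$ is a version of partial calmness in bilevel optimization [YZ95].

**Swap regret and approachability.** Our algorithm follows the fixed-point template of [BM07, GGM08], with the estimator of EXP4 [ACFS02]. Our regret against a swap function is an instance of the $\Phi$-regret for variational inequalities in [ZAT+25], which also considers joint deviations. The balancing step combines the idea of an expected fixed point [ZAFS24] with the iteration behind response-based approachability [BS15].

Section 6 uses trees and nearly orthogonal vectors, as do the swap-regret lower bounds of [DDFG24, PR24, DFGSZ24]. It reuses coordinates across scales as in Assouad's embedding [Ass83]. This lets the numbers of learner actions and budgets stay fixed as $T$ grows.

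**Online learning under budget constraints.** The Lagrangian game, and the primal–dual scheme adapted in Section 5.1, come from [ISSS22]. Other work obtains adversarial guarantees against a convex envelope [MTY09], against experts that pace their spending [BLMSX26], or against swaps to actions that are feasible in every round [BLR25]. These works do not study the payoff of a general-sum opponent.

## 2 Model and Definitions

The optimizer has $n_O$ actions and the learner has $n$. A game consists of utilities $U_O\in[-1,1]^{n_O\times n}$ and $U_L\in[0,1]^{n_O\times n}$, and costs $C_1,\dots,C_m\in[0,1]^{n_O\times n}$. The learner has a null action $\perp$ with zero costs. Its budget for resource $r$ is $\rho_rT$, where $\rho_r\in(0,1]$, and $\rho=\min_r\rho_r$. The optimizer is unbudgeted.

In round $t$ the players simultaneously choose $i_t$ and $j_t$. The optimizer may use the entire past. The learner receives a random utility and random costs in $[0,1]$, with conditional means $U_L[i_t,j_t]$ and $C_r[i_t,j_t]$, and observes nothing else. This feedback does not depend on $U_O$. A learner is *budget-feasible* if its realized costs never exceed its budgets.

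We write $\Delta_k$ for the simplex and $e_j$ for unit vectors. Matrix norms are entrywise. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors in $T,n,m$.

**Budgeted Stackelberg Equilibrium.** For $x\in\Delta_{n_O}$ let
$$\mathrm{OPT}(x)=\max\{x^\top U_Ly:\ y\in\Delta_n,\ x^\top C_ry\le\rho_r\ \text{for all }r\},$$
and let $\mathrm{BR}(x)$ be the set of maximizers. Then $\mathrm{BSE}=\max\{x^\top U_Oy: x\in\Delta_{n_O},\ y\in\mathrm{BR}(x)\}$.

**The Lagrangian game.** Each optimizer action $i$ defines a matrix $Z_i$ with rows $0,\dots,m$:
$$Z_i[0,j]=U_L[i,j],\qquad Z_i[r,j]=U_L[i,j]+\tfrac2\rho\big(\rho_r-C_r[i,j]\big).$$
Its entries are at most $D:=3/\rho$ in absolute value. Put $Z(x)=\sum_ix_iZ_i$. A *price* $p\in\Delta_{m+1}$ over the rows represents the multipliers $\lambda_r=2p_r/\rho$.

Because of the null action, the dual objective of the program for $\mathrm{OPT}(x)$ is at least $\rho\|\lambda\|_1$. So an optimal multiplier $\lambda^\star$ has $\|\lambda^\star\|_1\le1/\rho$, and
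$$\mathrm{OPT}(x)=\min_p\max_y\,p^\top Z(x)y.$$

Let $\mathrm{over}(x,y)=\max\{0,\max_r(x^\top C_ry-\rho_r)\}$, and define
$$\mathrm{gap}(x,y)=\mathrm{OPT}(x)-\min_r(Z(x)y)_r=\mathrm{OPT}(x)-x^\top U_Ly+\tfrac2\rho\,\mathrm{over}(x,y).$$
The multiplier $\lambda^\star$ gives $x^\top U_Ly\le\mathrm{OPT}(x)+\mathrm{over}(x,y)/\rho$, and hence
$$\mathrm{gap}(x,y)\ \ge\ \mathrm{over}(x,y)/\rho\ \ge\ 0.\tag{1}$$
The gap is continuous, and it vanishes exactly when $y\in\mathrm{BR}(x)$.

**The robust benchmark.** For $H\ge1$ let
$$\mathrm{BSE}_H=\max_{x,y}\ \big\{x^\top U_Oy-H\,\mathrm{gap}(x,y)\big\}.$$
By compactness, $\mathrm{BSE}_H$ decreases to $\mathrm{BSE}$ as $H\to\infty$. A game is *$H$-stable* if $\mathrm{BSE}_H=\mathrm{BSE}$. Appendix A shows that almost every game is $H$-stable for some $H$.

A game is *zero-sum* if $U_O=-U_L$. In that case $\mathrm{BSE}=-V$, where $V=\min_x\mathrm{OPT}(x)$. The game is $1$-stable, because $-x^\top U_Ly-\mathrm{gap}(x,y)\le-\mathrm{OPT}(x)$.

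**Learner's Desiderata.** We measure manipulation by
$$\mathrm{Gain}_H=\mathbb E\sum_tU_O[i_t,j_t]-\mathrm{BSE}_H\cdot T.$$
Suppose that on a fixed interval $I$ the optimizer draws $i_t\sim x$ independently of the past. Let $y_I$ be the learner's expected average action on $I$. The *interval regret* is $|I|\,\mathrm{gap}(x,y_I)$. It bounds both the lost utility and the overspending on $I$.

## 3 Budgeted Swap Regret (Characterizing Manipulability)

A *plan* is a pair $\theta=(y,p)\in\Theta:=\Delta_n\times\Delta_{m+1}$. A *swap function* is any map $\phi:\Theta\to\Theta$. If $\phi(\theta)=(y',p')$, set
$$M_\phi(\theta)=p\,y'^\top-p'y^\top,\qquad\text{so that}\qquad\langle Z,M_\phi(\theta)\rangle=p^\top Zy'-p'^\top Zy.$$
This is the gain from changing the action plus the gain from changing the price.

A *transcript* is a sequence of optimizer actions $i_t$ and learner mixed actions $y_t$. An *explanation* consists of finitely supported nonnegative measures $\mu_1,\dots,\mu_T$ on $\Theta$ with total mass $T$. The **budgeted swap regret** of the transcript is
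$$\mathrm{BSR}=\inf_\mu\Big\{\max_\phi\sum_{t,\theta}\mu_t(\theta)\langle Z_{i_t},M_\phi(\theta)\rangle+\sum_t\Big\|y_t-\sum_{\theta=(y,p)}\mu_t(\theta)\,y\Big\|_1\Big\}.$$
We call the two terms the *regret* and the *mismatch* of $\mu$. Neither involves $U_O$.

To interpret the regret, let $N_\theta=\sum_t\mu_t(\theta)$ and $x_\theta=\sum_t\mu_t(\theta)e_{i_t}/N_\theta$. The regret equals $\sum_\theta N_\theta\,\mathrm{DG}(x_\theta,\theta)$, where
$$\mathrm{DG}(x,(y,p))=\max_j(p^\top Z(x))_j-\min_r(Z(x)y)_r,\qquad\min_p\mathrm{DG}(x,(y,p))=\mathrm{gap}(x,y).\tag{2}$$
Thus each plan should be optimal and budget-feasible for the rounds assigned to it.

For $m=0$, $\mathrm{BSR}$ is ordinary swap regret. Decomposing each $y_t$ into pure actions shows that it is at most the swap regret. Conversely, the gain of a map $[n]\to[n]$ is linear in each $y_t$, with coefficients in $[-1,1]$. It is therefore at most the regret plus the mismatch of any explanation.

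**Theorem 3.1.** Fix a transcript.

1. For every $U_O$ and $H\ge1$, $\ \sum_tU_O[i_t,:]\,y_t\le\mathrm{BSE}_H\cdot T+H\cdot\mathrm{BSR}$.
2. There is a game with $T$ optimizer actions, where action $t$ has the learner utilities and costs of $i_t$, in which $\sum_tU_O[t,:]\,y_t=\mathrm{BSE}_1\cdot T+\mathrm{BSR}$.

The first part applies the definition of $\mathrm{BSE}_H$ to each plan. The second obtains the optimizer's payoffs as dual variables for the best explanation.

*Proof.* For any explanation, $\sum_tU_O[i_t,:]y_t$ is at most the mismatch plus $\sum_\theta N_\theta\,x_\theta^\top U_Oy$. By (2), $x_\theta^\top U_Oy\le\mathrm{BSE}_H+H\,\mathrm{DG}(x_\theta,\theta)$. Summing proves Part 1.

For Part 2, let $Y$ be the matrix with rows $y_t$. Let $\mathcal K$ be the convex hull of the compact set $\{(xy^\top,\mathrm{DG}(x,(y,p))):x\in\Delta_T,\ (y,p)\in\Theta\}$. By (2), every $U_O\in[-1,1]^{T\times n}$ satisfies
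$$\langle U_O,Y\rangle-\mathrm{BSE}_1\cdot T=\min_{(P,g)\in\mathcal K}\big\{\langle U_O,Y-TP\rangle+Tg\big\}.$$
By the minimax theorem, the maximum of this quantity over $U_O$ is $\min_{\mathcal K}\{\|Y-TP\|_1+Tg\}$.

Write a minimizer as a finite mixture of points $(x^k,\theta^k)$ with weights $\beta_k$. Put $\mu_t(\theta)=T\sum_{k:\theta^k=\theta}\beta_kx^k_t$. This explanation has mismatch $\|Y-TP\|_1$ and regret at most $Tg$. So the maximum is at least $\mathrm{BSR}$, and Part 1 gives equality. ∎

Part 2 also applies to randomized learners. Fix $i_1,\dots,i_T$ and let $y_t$ be the learner's expected action. An optimizer that plays $1,\dots,T$ in the new game generates the same feedback, and so earns at least $\mathrm{BSE}\cdot T+\mathrm{BSR}$ in expectation.

Within a single game, one swap function is enough.

**Lemma 3.2.** For every game and $H\ge1$ there is a swap function $\phi^\star$, called a *certificate*, such that
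$$U_O[i,:]\,y\le\mathrm{BSE}_H+H\langle Z_i,M_{\phi^\star}(\theta)\rangle\qquad\text{for all }i\text{ and }\theta=(y,p).$$

*Proof.* Fix $\theta$. The function $x^\top U_Oy-H\big(p^\top Z(x)y'-p'^\top Z(x)y\big)$ is affine in $x$ and affine in $(y',p')$. For each $x$, its minimum over $(y',p')$ is at most $\mathrm{BSE}_H$ by (2). The minimax theorem gives one pair $(y',p')$ that works for all $x$. Take it as $\phi^\star(\theta)$. ∎

## 4 Non-manipulable Algorithm with Bandit Feedback

From now on $m\ge1$. We first show how to neutralize one swap function. We then run exponential weights over a family that contains approximate certificates for all games.

### 4.1 Balancing a Swap Function

**Lemma 4.1.** Let $\phi$ be any swap function and $\varepsilon>0$. Using $k=\lceil2(m+1)n/\varepsilon^2\rceil$ evaluations of $\phi$ and solutions of matrix games, one can find a distribution $\mu$ over $k$ plans with $\|\mathbb E_\mu M_\phi(\theta)\|_1\le\varepsilon$. Each plan mixes at most $m+1$ actions.

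*Proof.* Start with the $(m+1)\times n$ matrix $S_0=0$. Let $\theta_s=(y,p)$ be an equilibrium of the matrix game $S_{s-1}$, with $y$ maximizing. A basic optimal $y$ has support at most $m+1$. Set $S_s=S_{s-1}+M_\phi(\theta_s)$.

The equilibrium property gives $\langle S_{s-1},M_\phi(\theta_s)\rangle\le0$, whatever $\phi(\theta_s)$ is. Also $\|M_\phi(\theta_s)\|_2^2\le2$. Hence $\|S_k\|_2^2\le2k$, and $\|S_k/k\|_1\le\sqrt{2(m+1)n/k}\le\varepsilon$. Take $\mu$ uniform on $\theta_1,\dots,\theta_k$. ∎

Overspending is itself detected by a swap function.

**Lemma 4.2.** For a resource $r$, define
$$\phi_r(y,p)=\begin{cases}\big(y,\ p+\tfrac12(e_r-e_0)\big)&\text{if }p_0\ge\frac12,\\[2pt] \big(\tfrac12(y+e_\perp),\ \tfrac12(p+e_r)\big)&\text{otherwise.}\end{cases}$$
Then $\langle Z_i,M_{\phi_r}(y,p)\rangle\ge(C_r[i,:]y-\rho_r)/\rho$ for all $i,y,p$.

*Proof.* The first case gives equality. In the second, the left side exceeds the right by $\frac12(p^\top Z_ie_\perp-U_L[i,:]y)$. This is nonnegative, since $p^\top Z_ie_\perp\ge2(1-p_0)\ge1$. ∎

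### 4.2 Exponential Weights over Swap Functions

An *expert* $\alpha$ proposes a swap function $\phi_{\alpha,t}$ in each round. We use three groups of experts, each with total prior weight $1/3$.

- The identity and the *budget experts* $\phi_1,\dots,\phi_m$, weighted uniformly.
- The *interval experts* $(I,j,r)$, for intervals $I\subseteq[T]$, actions $j$ and rows $0\le r\le m$, weighted uniformly. Such an expert proposes the constant map $(e_j,e_r)$ during $I$ and the identity elsewhere.
- A finite family $\Phi$ of fixed swap functions, with a prior chosen in Section 4.3.

Write $\pi_\alpha$ for the prior weight of $\alpha$.

> **Algorithm 1: Balanced Exponential Weights**
>
> **Input:** rate $\eta\le1/(4nD)$. Set $\gamma=2nD\eta$. In each round $t$:
>
> 1. If some remaining budget is below $1$, play $\perp$ from now on.
> 2. Form the distribution $w_\alpha\propto\pi_\alpha\exp(\eta\sum_{s<t}g_{\alpha,s})$.
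> 3. Apply Lemma 4.1 to $\sum_\alpha w_\alpha\phi_{\alpha,t}$ with $\varepsilon=D\eta$, obtaining $\mu_t$. Let $\bar y_t=\mathbb E_{\mu_t}y$ and $M_{\alpha,t}=\mathbb E_{\mu_t}M_{\phi_{\alpha,t}}(\theta)$.
> 4. Play $j_t\sim q_t=(1-\gamma)\bar y_t+\gamma\mathbf 1/n$. From the observed utility and costs $\hat c_{t,r}$, form the unbiased estimate $\hat Z_t$ of the column $Z_{i_t}[:,j_t]$.
> 5. For the budget expert of resource $r$, set $g_{\alpha,t}=(\hat c_{t,r}-\rho_r)/\rho$. For all other experts, set $g_{\alpha,t}=\hat Z_t^\top M_{\alpha,t}[:,j_t]/q_t(j_t)$.

Step 1 makes the algorithm budget-feasible. Let $\tau\le T$ be the number of *active* rounds, those before it stops.

**Lemma 4.3.** Against any adaptive optimizer, every expert other than the budget experts satisfies
$$\mathbb E\sum_{t\le\tau}\langle Z_{i_t},M_{\alpha,t}\rangle\le\frac{\ln(1/\pi_\alpha)}\eta+12nD^2\eta T.$$
Moreover, $\mathbb E[T-\tau]\le1/\rho+\ln(3m+3)/\eta+12nD^2\eta T$.

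The proof uses balance twice. It makes the average gain of the experts small. It also ensures that, on average, they recommend each action about as often as the learner plays it.

*Proof.* Condition on the past and on $i_t$ in an active round, and drop the index $t$. Since $M_\phi(\theta)$ is linear in $\phi(\theta)$, Step 3 gives
$$\Big\|\sum_\alpha w_\alpha M_\alpha\Big\|_1\le D\eta.\tag{3}$$

*First moment.* For a non-budget expert, $\mathbb Eg_\alpha=\langle Z_i,M_\alpha\rangle$. For a budget expert, Lemma 4.2 gives $\mathbb Eg_\alpha\le\langle Z_i,M_\alpha\rangle+\gamma/\rho$. By (3),
$$\sum_\alpha w_\alpha\mathbb Eg_\alpha\le D^2\eta+\gamma/\rho\le2nD^2\eta.$$

*Second moment.* Let $y'_\alpha$ be the mean under $\mu$ of the action proposed by $\alpha$. Column $j$ of $M_\alpha$ has sum $y'_\alpha(j)-\bar y(j)$, and its $\ell_1$ norm is at most $y'_\alpha(j)+\bar y(j)\le2$. Since $q(j)\ge2D\eta$, we get $|\eta g_\alpha|\le1$. The same bound is immediate for budget experts.

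From (3) and $q(j)\ge\bar y(j)/2$,
$$\sum_\alpha w_\alpha\big(y'_\alpha(j)+\bar y(j)\big)\le2\bar y(j)+D\eta\le4.5\,q(j).$$
The budget experts contribute at most $D^2$ to the second moment, so
$$\sum_\alpha w_\alpha\mathbb Eg_\alpha^2\le D^2+\sum_j\frac{2D^2}{q(j)}\sum_\alpha w_\alpha\big(y'_\alpha(j)+\bar y(j)\big)\le10nD^2.$$

*Potential.* Let $\Psi_t=\sum_\alpha\pi_\alpha\exp(\eta\sum_{s\le t}g_{\alpha,s})$. We have $e^a\le1+a+a^2$ for $|a|\le1$. So the conditional mean of $\Psi_t/\Psi_{t-1}$ is at most $1+12nD^2\eta^2$, and Jensen's inequality gives $\mathbb E\ln\Psi_\tau\le12nD^2\eta^2T$. On every path,
$$\eta\sum_{t\le\tau}g_{\alpha,t}\le\ln(1/\pi_\alpha)+\ln\Psi_\tau.\tag{4}$$
Taking expectations proves the first claim.

If $\tau<T$, some resource $r$ has total cost above $\rho_rT-1$. Its budget expert then has total gain at least $T-\tau-1/\rho$. If $\tau=T$, the identity has total gain $0$ and satisfies the same inequality. Both experts have prior weight $1/(3m+3)$, so (4) proves the second claim. ∎

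### 4.3 Putting Everything Together: Main Guarantees

Running times count arithmetic operations and solutions of $(m+1)\times n$ matrix games.

**Theorem 4.4.** There are budget-feasible learners with the following guarantees, in every game, against every adaptive optimizer, and for all $H\ge1$ at once.

1. For any parameter $K\ge1$, a learner has interval regret $\tilde O(\sqrt{nKT}/\rho)$ on every stationary interval, and
$$\mathrm{Gain}_H=\tilde O\Big(\frac H\rho\sqrt{nKT}\,\Big(1+\frac{n_Onm}K\Big)\Big).$$
2. A learner running in time $\mathrm{poly}(T,n,m)$ has interval regret at most $E$ and $\mathrm{Gain}_H\le HE$, where
$$E=\tilde O\big(m\,n^{3/4}\,T^{1-1/(2m+2)}/\rho\big).$$

Taking $K=n_Onm$ gives Theorem 1.1(2). Taking $K=1$ requires no knowledge of $n_O$. It gives interval regret $\tilde O(\sqrt{nT}/\rho)$ and, in almost every game, optimizer payoff $\mathrm{BSE}\cdot T+\tilde O(\sqrt T)$ with a game-dependent constant. Letting $H$ grow slowly in the analysis shows that these learners guarantee $\mathrm{BSE}\cdot T+o(T)$ in every game.

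*Proof.* Set $\eta=D^{-1}\sqrt{K/(nT)}$ and $R=D\sqrt{nKT}$, so that $1/\eta=R/K$ and $nD^2\eta T=R$. We may assume $K\le T/(16n)$, since otherwise always playing $\perp$ meets the bounds. Then $\eta\le1/(4nD)$. We have $D\gamma T=2R$, and Lemma 4.3 gives $\mathbb E[T-\tau]=\tilde O(R)$.

*Interval regret.* Let $I$ be stationary with strategy $x$, and let $y^\star\in\mathrm{BR}(x)$. Then $p^\top Z(x)y^\star\ge\mathrm{OPT}(x)$ for all $p$. Averaging Lemma 4.3 over the experts $(I,j,r)$ with $j\sim y^\star$ gives, for each $r$,
$$\mathbb E\sum_{t\in I,\ t\le\tau}\big(\mathrm{OPT}(x)-(Z(x)\bar y_t)_r\big)=\tilde O(R).$$
Replacing $\bar y_t$ by $q_t$ adds at most $2D\gamma T$, and each inactive round adds at most $1$. Maximizing over $r$ gives $|I|\,\mathrm{gap}(x,y_I)=\tilde O(R)$.

*Manipulation.* Suppose that some convex combination $\phi$ of members of $\Phi$, each of prior weight at least $e^{-K'}$, satisfies
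$$U_O[i,:]\,y\le\mathrm{BSE}_H+H\big(\langle Z_i,M_\phi(\theta)\rangle+\delta\big)\tag{5}$$
for all $i$ and all plans that mix at most $m+1$ actions. Average (5) over $\mu_t$, sum over active rounds, and apply Lemma 4.3. Exploration adds at most $2\gamma T$, and each inactive round adds at most $2$. Hence
$$\mathrm{Gain}_H\le H\cdot\tilde O\big(R(1+K'/K)+\delta T\big).\tag{6}$$
It remains to choose $\Phi$.

*Part 1.* Consider all games with $k\le T$ optimizer actions and entries that are multiples of $1/T$. For each, put one certificate for $H=1$ into $\Phi$. The prior picks $k$ uniformly and then picks a game uniformly. The claim is trivial if $n_O>T$.

Otherwise, round $(U_O/H,U_L,C_1,\dots,C_m)$ to such a game. Entries of $U_O/H$ move by at most $1/T$, and entries of $Z_i$ by at most $D/T$. So the gap and $\langle Z_i,M_\phi\rangle$ each move by at most $2D/T$, and the rounded game has $\mathrm{BSE}_1\le\mathrm{BSE}_H/H+3D/T$. Its certificate satisfies (5) with $\delta=6D/T$ and $K'=O(n_Onm\log T)$. Now apply (6).

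*Part 2.* Let $X=(T/(16n^{m+2}))^{1/(2m+2)}$ and $N=\lfloor X\rfloor-1$. The claim is trivial if $X<2$. Map each plan $\theta$ to a plan $[\theta]$ by rounding each coordinate up or down to a multiple of $1/N$. For the plans we use, both $y$ and $p$ move by at most $(m+1)/N$ in $\ell_1$. There are at most $K:=n^{m+1}(N+1)^{2m}$ rounded plans.

Let $\Phi$ consist of all maps $\theta\mapsto\psi([\theta])$, where $\psi$ takes values among the pairs $(e_j,e_r)$, with the uniform prior. Then $K'=\tilde O(K)$. The map $\theta\mapsto\phi^\star([\theta])$ is a convex combination of members of $\Phi$, and it satisfies (5) with $\delta=3D(m+1)/N$.

Since $K\le T/(16nX^2)$, both $R$ and $\delta T$ are $O(mDT/X)$. Finally, $T/X=O(n^{3/4}T^{1-1/(2m+2)})$, so (6) gives the claim.

For the running time, the total gain of $\psi$ is a sum over rounded plans, with each term depending only on the value of $\psi$ at that plan. The weights on $\Phi$ therefore form a product measure. Only plans used so far have nonuniform factors, and each round uses $O(mn^2T)$ plans. So the total weight of $\Phi$ and its mean swap function can be computed in polynomial time. The other experts are polynomially many. ∎

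## 5 Zero-Sum Games (Exact Rates)

In a zero-sum game, $\mathrm{Gain}_1$ is the learner's shortfall from $VT$. Without budgets, any no-regret algorithm makes this $\tilde O(\sqrt{nT})$. We now determine the rate with budgets. Let $\nu_1=2/3$, and let $\nu_m=3/4$ for $m\ge2$.

### 5.1 Securing the Value

**Theorem 5.1.** A budget-feasible, polynomial-time learner has $\mathrm{Gain}_1=\tilde O(n^{1-\nu_m}T^{\nu_m}/\rho)$ in every zero-sum game.

The learner uses few distinct prices and runs a separate bandit algorithm for each.

*Proof.* Assume $T\ge n$, since the claim is otherwise trivial. The learner stops as in Step 1 of Algorithm 1. It picks prices $p_t$ by running Hedge on the loss vectors $\hat Z_t$, in one of two ways.

- If $m=1$, it updates every round and rounds the price to a grid of $N$ points. The regret is $R_{\rm d}=O(D\sqrt T+DT/N)$.
- If $m\ge2$, it updates once in each of $N$ windows of length at most $\lceil T/N\rceil$. The regret is $R_{\rm d}=\tilde O(DT/\sqrt N)$.

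Each grid point, or each window, has its own copy of EXP3. That copy chooses $j_t$ and receives reward $p_t^\top\hat Z_t$.

For every $p$, the minimax theorem gives a mixed action $y(p)$ with $p^\top Z_iy(p)\ge V$ for all $i$. We compare each copy with $y(p)$ for its own price, which is fixed when the copy starts. With losses in $[0,1]$ and rate $\eta'$, EXP3 has expected regret at most $\ln n/\eta'+\eta'n\,\mathbb E[T']/2$ over the $T'$ rounds in which it is called [BC12, proof of Theorem 3.1]. Summing over copies and tuning $\eta'$ gives
$$\mathbb E\sum_{t\le\tau}p_t^\top\hat Z_t\ge V\,\mathbb E\tau-\tilde O(D\sqrt{nNT}).$$

Let $U$ be the realized utility in active rounds. Compare the prices with row $0$ if $\tau=T$, and with an exhausted resource otherwise. In both cases,
$$\sum_{t\le\tau}p_t^\top\hat Z_t\le U-2(T-\tau)+2/\rho+R_{\rm d}.$$
Since $V\le1$, we obtain $\mathbb EU\ge VT-\tilde O(D\sqrt{nNT}+R_{\rm d})$. Take $N$ of order $(T/n)^{1/3}$ for $m=1$, and of order $(T/n)^{1/2}$ for $m\ge2$. ∎

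### 5.2 A Matching Lower Bound

**Theorem 5.2.** Let $m\ge1$, $T\ge2$ and $n_O\ge256$. There is a family of zero-sum games with at most $n_O$ optimizer actions, $O(\log^4T)$ learner actions and all $\rho_r=1/2$, with the following property. For every budget-feasible learner, some game in the family and some oblivious optimizer give
$$\mathrm{Gain}_1=\tilde\Omega\big(\min\{\sqrt{n_OT},\ T^{\nu_m}\}\big).$$

Together with Theorems 4.4 and 5.1, this determines the dependence on both $n_O$ and $T$. We need two combinatorial tools.

**Lemma 5.3.** For each integer $\kappa\ge1$ there are $2^\kappa$ vectors in $\{\pm1\}^d$, where $d=200\kappa^3$, whose pairwise inner products are at most $d/(8\kappa)$ in absolute value.

*Proof.* Choose the vectors at random. By Hoeffding's inequality and a union bound, the failure probability is at most $4^\kappa\exp(-d/(128\kappa^2))<1$. ∎

**Lemma 5.4.** Let $N=2^L$ with $L\ge1$. There are $O(L^4)$ functions $h:[N]\to\{\pm1\}$ with the following property. For every $k^*\in\{0,\dots,N\}$, some distribution over them has $\mathbb Eh(k)\ge\frac1{4L}$ for $k>k^*$, and $\mathbb Eh(k)\le-\frac1{4L}$ for $k\le k^*$.

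*Proof.* For each $\ell\in[L]$, give the $2^\ell$ dyadic intervals $v$ of level $\ell$ distinct vectors $\chi_v$ from Lemma 5.3, with $\kappa=L$. Let $v_\ell(k)$ be the level-$\ell$ interval containing $k$. The functions are $k\mapsto\pm\chi_{v_\ell(k)}[a]$, for $\ell\in[L]$ and $a\in[d]$.

Partition $[N]$ into $L+1$ dyadic intervals: the leaf $\max\{k^*,1\}$ and the siblings along its path to the root. Each lies on one side of the threshold. Write $\mathrm{side}(v)=1$ for intervals above it and $-1$ for the others.

Pick an interval $v$ of this partition and a coordinate $a$ uniformly. If $v$ has level $\ell$, use $h(k)=\mathrm{side}(v)\,\chi_v[a]\,\chi_{v_\ell(k)}[a]$. In $(L+1)\mathbb Eh(k)$, the interval containing $k$ contributes its side. The other $L$ intervals contribute at most $1/8$ in total absolute value. Finally, $\frac7{8(L+1)}\ge\frac1{4L}$. ∎

*Proof of Theorem 5.2.* Extra budgets can be made vacuous, so let $m\in\{1,2\}$. The parameters $N=2^L$ and $\sigma\le1/(128LN)$ are fixed at the end.

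**The game.** Optimizer actions are points $k\in[N]^m$. Each has a shadow price $\lambda_k=k/(2N)$ and an independent uniform sign $s_k$.

A non-null learner action is a triple $(r,h,b)$, consisting of a resource $r$, a function $h$ from Lemma 5.4, and a guess $b\in\{\pm1\}$. Against $k$, its cost vector $c$ is deterministic. It equals $\frac12+\frac12h(k_r)$ on resource $r$ and $\frac12$ on the other resource, if there is one. Its utility is Bernoulli with mean
$$\tfrac12+\lambda_k\cdot\big(c-\tfrac12\mathbf 1\big)+\sigma bs_k\ \in\ \big[\tfrac18,\tfrac78\big].\tag{7}$$
The null action has utility $0$. This is at most the expression in (7) with $c=0$ and $b=0$, because $\|\lambda_k\|_1\le1$.

**The value is at least $\frac12+\sigma$.** Fix any multiplier $\lambda\ge0$, and let $\lambda_l$ be a coordinatewise nearest shadow price. Let the learner guess $b=s_l$ and choose $r$ uniformly. Let it draw $h$ from Lemma 5.4, with the threshold at which $k_r/(2N)$ exceeds $\lambda_r$.

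Against any $k$, the Lagrangian payoff of this mixed action is
$$\tfrac12+(\lambda_k-\lambda)\cdot\mathbb E\big[c-\tfrac12\mathbf 1\big]+\sigma s_ls_k\ \ge\ \tfrac12+\frac{\|\lambda_k-\lambda\|_1}{16L}+\sigma s_ls_k.$$
For $k=l$ this is at least $\frac12+\sigma$. For $k\ne l$ we have $\|\lambda_k-\lambda\|_1\ge1/(4N)$, so the middle term is at least $2\sigma$ and the same bound holds. Linear programming duality gives $\mathrm{OPT}(x)\ge\frac12+\sigma$ for all $x$.

**The optimizer's walk.** Split time into $B$ blocks of length $\lfloor T/B\rfloor$. The optimizer keeps one action $k_t$ during each block, and keeps its last action in any leftover rounds. It starts with all coordinates equal to $N/2$. Between blocks, each coordinate independently takes $W$ steps of a simple random walk absorbed at $1$ and $N$.

The sequence $\lambda_{k_t}$ is a nonnegative martingale, also conditionally on the learner's play so far. Budget feasibility therefore gives
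$$\mathbb E\sum_t\lambda_{k_t}\cdot\big(c_t-\tfrac12\mathbf 1\big)=\mathbb E\Big[\lambda_{k_T}\cdot\sum_t\big(c_t-\tfrac12\mathbf 1\big)\Big]\le0.$$
By (7) and the bound on the value, the average of $\mathrm{Gain}_1$ over the signs is at least
$$\sigma\sum_t\mathbb E[1-b_ts_{k_t}].\tag{8}$$
Every term $1-b_ts_{k_t}$ is nonnegative.

**At least half of the blocks are new.** Take $W=64B$ if $m=1$, and $W=\lceil4(1+\ln B)\rceil$ if $m=2$. Let $N$ be the least power of two that is at least $8\sqrt{WB}$. By Kolmogorov's inequality, absorption has probability at most $m/9<1/4$.

The unabsorbed walk returns to a point after $i$ blocks with probability at most $(Wi)^{-m/2}$. These probabilities sum to at most $1/4$ over $1\le i<B$. So each block uses a previously unplayed action with probability at least $1/2$.

**New signs are hard to learn.** Condition on the walk, and consider a block with a new action $k$. The sign $s_k$ is independent of all earlier observations. Flipping it changes each mean by at most $2\sigma$, which contributes KL divergence at most $37\sigma^2$ per round.

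If $\sigma\le\frac1{10}\sqrt{B/T}$, Pinsker's inequality gives $\mathbb E[b_ts_k]\le1/2$ throughout the block. Hence (8) is at least $\sigma B\lfloor T/B\rfloor/4\ge\sigma T/8$. Some fixed choice of signs attains this average.

**Parameters.** Take $\sigma=\min\{\frac1{10}\sqrt{B/T},\ 1/(128LN)\}$. The game has $N^m=O(B\log(2B))$ optimizer actions. If $B\le T^{2\nu_m-1}$, then $B^{-1/m}\ge\sqrt{B/T}$, so $\sigma T=\tilde\Omega(\sqrt{BT})$. Choose the largest such $B$ with $N^m\le n_O$. The choice $B=1$ qualifies because $n_O\ge256$. ∎

## 6 Many Budgets (The Exponent Tends to One)

In zero-sum games the exponent stops at $3/4$. In general games it does not, even without noise.

**Theorem 6.1.** Let $\kappa\ge1$ be an integer, and let $m=400\kappa^4+2$, $n=m+1$ and all $\rho_r=1/2$. For every $T\ge2$ and every learner, even one with exact full-information feedback, there is a $1$-stable game with $T$ optimizer actions in which an oblivious optimizer achieves
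$$\mathrm{Gain}_1=\Omega\big(\kappa^{-5}\,T^{1-2\log_2(48\kappa)/\kappa}\big).$$

Adding vacuous budgets gives the exponent $1-O(m^{-1/4}\log m)$ for every large $m$.

The budgets will force a best response to match a target vector $z_t$. The optimizer is paid for the learner's error in a hidden direction $f_t$. The next lemma makes these directions unpredictable, while ensuring that no mixture of optimizer actions is profitable.

**Lemma 6.2.** Let $d=200\kappa^3$, $\beta=(48\kappa)^{-1/\kappa}$ and $L=\lceil\log_2T\rceil$. There are random vectors $z_t,f_t\in\mathbb R^{\kappa d+1}$, for $t\in[T]$, of $\ell_1$ norm at most $G=3\kappa\sqrt d$, such that:

1. $\langle f_t-f_s,\ z_t-z_s\rangle\ge0$ for all $s,t$, on every outcome;
2. $\mathbb E[f_t\mid z_1,\dots,z_{t-1}]=0$ and $\mathbb E\langle f_t,z_t\rangle=-\beta^{2L}/16$.

*Proof.* Identify the rounds with the first $T$ leaves of a binary tree of depth $L$. Give every node, including every leaf, an independent uniform sign $\epsilon$. Divide the coordinates into $\kappa$ blocks of size $d$ and one extra coordinate $e_*$.

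Index the vectors of Lemma 5.3 by residues modulo $2^\kappa$. If $v$ is the $a$-th node at depth $\ell<L$, let $\xi_v$ be the unit vector $\epsilon_v\chi_{a\bmod2^\kappa}/\sqrt d$, placed in block $\ell\bmod\kappa$.

For a leaf $t$, let $v_\ell$ be its ancestor at depth $\ell$. Let $b_\ell=1$ if $t$ lies in the right subtree of $v_\ell$, and $b_\ell=0$ otherwise. Define
$$z_t=\sum_{\ell<L}\beta^\ell b_\ell\,\xi_{v_\ell}+\tfrac14\beta^L\epsilon_te_*,\qquad f_t=-\sum_{\ell<L}\beta^\ell(1-b_\ell)\,\xi_{v_\ell}-\tfrac14\beta^L\epsilon_te_*.$$
The norm bound follows from $\sum_\ell\beta^\ell\le\kappa/(1-\beta^\kappa)\le2\kappa$.

If an internal node contributes to $f_t$, then $t$ is in its left subtree, so its sign appears only in later targets. The sign $\epsilon_t$ appears only in $z_t$ and $f_t$, and it is the only sign they share. This proves Part 2.

For Part 1, let $s<t$ have their lowest common ancestor $v$ at depth $\ell$. Terms of smaller depth cancel. Write $\beta^\ell\Delta z_i$ and $\beta^\ell\Delta f_i$ for the depth-$(\ell+i)$ terms of $z_t-z_s$ and $f_t-f_s$, excluding $e_*$. The vectors $\Delta z_i$ and $\Delta f_i$ have Euclidean norm at most $2\beta^i$. Also $\langle\Delta z_i,\Delta f_{i'}\rangle=0$ unless $i\equiv i'\pmod\kappa$.

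After division by $\beta^{2\ell}$, the inner product in Part 1 has four contributions.

- Since $\Delta z_0=\Delta f_0=\xi_v$, the pair $i=i'=0$ contributes $1$.
- For $0<i=i'<\kappa$, the two ancestors $u,u'$ at that depth carry different code vectors. Because $b(1-b)=0$ for each bit $b$, the term is either $0$ or $\beta^{2i}\langle\xi_u,\xi_{u'}\rangle$. These terms total at most $1/8$ in absolute value.
- All other pairs total at most $4\kappa\big((1-\beta^\kappa)^{-2}-1\big)\le12\kappa\beta^\kappa=1/4$ in absolute value.
- The coordinate $e_*$ contributes at least $-1/4$.

The sum is at least $3/8$. ∎

*Proof of Theorem 6.1.* Divide the vectors of Lemma 6.2 by $G$, keeping their names. The learner's non-null actions are the vectors $j\in\{\pm e_a\}$ in $\mathbb R^{\kappa d+1}$, each with utility $1$. The null action is the vector $0$, with utility $0$.

For each coordinate $a$ there are two resources. Against optimizer action $t$, a non-null action $j$ costs $\frac12\pm\frac14(j-z_t)_a$ on them. For every action $j$, including the null action, set $U_O[t,j]=\frac13\langle f_t,j-z_t\rangle$.

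Fix $x$ and $y$. Let $\bar z,\bar f$ be the means of $z_t,f_t$ under $x$, and let $\bar j$ be the mean of $j$ under $y$. Since $\|\bar z\|_1\le1$, some mixture of non-null actions has mean $\bar z$. Thus $\mathrm{OPT}(x)=1$ and $\mathrm{gap}(x,y)=y_\perp+4\,\mathrm{over}(x,y)$.

The two resources of coordinate $a$ give
$$\mathrm{over}(x,y)\ge\tfrac14\big|\bar j_a-(1-y_\perp)\bar z_a\big|-\tfrac12y_\perp.$$
It follows that $\|\bar j-\bar z\|_\infty\le3\,\mathrm{gap}(x,y)$. By Lemma 6.2(1),
$$x^\top U_Oy=\tfrac13\langle\bar f,\bar j-\bar z\rangle-\tfrac16\sum_{s,t}x_sx_t\langle f_t-f_s,z_t-z_s\rangle\le\mathrm{gap}(x,y).$$
A pure optimizer action earns $0$ against a best response. Hence $\mathrm{BSE}_1=\mathrm{BSE}=0$.

Let the optimizer play action $t$ in round $t$. The learner's action depends only on $z_1,\dots,z_{t-1}$ and its own randomness. By Lemma 6.2(2), the optimizer earns $\beta^{2L}/(48G^2)$ per round in expectation. Fix signs that attain at least this average. Since $G^2=1800\kappa^5$ and $\beta^{2L}=\Omega(T^{-2\log_2(48\kappa)/\kappa})$, the theorem follows. ∎

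## Appendix A: Equivalence of $\mathrm{BSE}_H$ and $\mathrm{BSE}$ for Generic Games

**Proposition A.1.** Fix the cost matrices. For Lebesgue-almost every $(U_L,\rho_1,\dots,\rho_m)$, and for every $U_O$, the game is $H$-stable for some finite $H$.

The proof writes an approximate best response, up to a small shift, as an average of nearby exact ones. Its first step is the transversality argument of [SS01].

*Proof.* Consider points $\omega=(x,y,\lambda,v)$ in the affine space where $\sum_ix_i=\sum_jy_j=1$, with $\lambda\in\mathbb R^m$ and $v\in\mathbb R$. Define the slacks
$$s_j=v-(x^\top U_L)_j+\sum_r\lambda_r(x^\top C_r)_j,\qquad s'_r=\rho_r-x^\top C_ry.$$
The *constraint functions* are $x_i,y_j,\lambda_r,s_j,s'_r$. The *pairs* are $(y_j,s_j)$ and $(\lambda_r,s'_r)$. Call $\omega$ *exact* if all constraint functions are nonnegative and each pair has product zero. At an exact point $y\in\mathrm{BR}(x)$, so $F(\omega):=x^\top U_Oy-\mathrm{BSE}\le0$.

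Adding a constant to column $j$ of $U_L$ shifts $s_j$, and changing $\rho_r$ shifts $s'_r$. Apply Sard's theorem to each subset of the slacks, restricted to each affine subspace on which some of the $x_i,y_j,\lambda_r$ vanish. For almost every shift, the constraint functions that vanish at any given point have linearly independent differentials there. By Fubini's theorem this holds for almost every $(U_L,\rho_1,\dots,\rho_m)$. Fix such data.

Suppose no $H$ works. Then there are $(x^k,y^k)$ with $F>k\,g_k$, where $g_k=\mathrm{gap}(x^k,y^k)$. In particular $0<g_k\le2/k$. Complete each to a point $\omega^k$ using an optimal dual solution $(\lambda^k,v^k)$ for $x^k$. These solutions are bounded.

At $\omega^k$ we have $s\ge0$ and $y\cdot s+\lambda\cdot s'=\mathrm{OPT}(x)-x^\top U_Ly$. Using (1) and $\|\lambda\|_1\le1/\rho$, we get
$$s'_r\ge-g_k,\qquad\sum_jy_js_j+\sum_r\lambda_r\max\{s'_r,0\}\le g_k.$$
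So a subsequence converges to an exact point $\omega^\star$. Near $\omega^\star$, extend the constraint functions that vanish there to a smooth coordinate system. The other constraint functions stay positive nearby.

In these coordinates, modify $\omega^k$ in two steps.

1. Set negative slacks to zero. In every pair with one member positive at $\omega^\star$, set the other member to zero. This moves the point by $O(g_k)$.
2. Each remaining pair has values $a,b\ge0$ that tend to zero and satisfy $ab\le g_k$. If $ab>0$, independently replace it by $(a+b,0)$ with probability $a/(a+b)$, and by $(0,a+b)$ otherwise. This displacement has mean zero and mean square $2ab\le2g_k$.

For large $k$ the resulting random point is exact, so $F\le0$ there. Since $F$ is smooth in these coordinates, Taylor's theorem gives $F(\omega^k)\le O(g_k)$. This contradicts $F(\omega^k)>k\,g_k$. ∎
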